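\documentclass{siamart250211}
\usepackage{amssymb,amsmath}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\dv}{div}
\newcommand{\Cnn}{\mathbb{C}^{n\times n}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newsiamremark{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Certifying the closest normal matrix:\\ the Gaussian noise threshold of a convex relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the strongly convex function $\|A-X\|_F^2+\frac14\|XX^*-X^*X\|_*$ of $X$. If its minimizer is normal, it is the unique normal matrix nearest to $A$. Let $A$ be an $n\times n$ normal matrix with eigenvalues at least $\delta$ apart, plus independent complex Gaussian entries of standard deviation $s=\sigma/\sqrt n$. We prove that the minimizer is normal with high probability if $s\le c\delta/\sqrt{\log n}$, although the norm of the noise may then exceed $\delta$ by a factor of order $\sqrt{n/\log n}$. For eigenvalues in the unit disc with $\delta$ of order $n^{-1/2}$, this allows $\sigma$ of order $1/\sqrt{\log n}$. That order is sharp for the relaxation: if $C/\sqrt{\log n}\le\sigma\le1$, exactness fails with high probability around every matrix of norm at most one. Nevertheless, for independent eigenvalues with a bounded density on the unit disc and a small fixed $\sigma$, we compute in polynomial time a normal matrix that is, with high probability, certified to be optimal within a factor $1+e^{-c/\sigma^2}+o(1)$ as $n\to\infty$.
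\end{abstract}

\section{Introduction}

A matrix $N\in\Cnn$ is \emph{normal} when the commutator $[N,N^*]=NN^*-N^*N$ vanishes. The \emph{distance to normality} of $A\in\Cnn$ is
\[ \nu(A):=\min\{\|A-N\|_F : N \text{ normal}\}. \]
It measures how far $A$ is from having an orthonormal eigenbasis or, equivalently, how far its Hermitian and skew-Hermitian parts are from a commuting pair. The surveys \cite{Higham,NP} describe the history and the applications of the problem of computing it.

The structure of the stationary points was worked out by Causey, Gabriel and Ruhe \cite{Causey,Gabriel79,Gabriel,Ruhe}, and led to Jacobi-type algorithms. Guglielmi and Scalone \cite{GS} used gradient systems. Recently Noferini and Zhukov \cite{NZ} and Bierly \cite{Bierly} obtained faster methods by Riemannian optimization. All of these methods are local; see \cite[Section 4.3]{Bierly} for what was and was not proved in \cite{Ruhe}. Noferini and Zhukov exhibit a nonglobal local minimizer for $n=3$, and point out that their algorithm therefore cannot guarantee the exact distance. Their largest experiments use random normal matrices with $1\%$ Gaussian noise. This suggests the question that we study here: for such inputs, can the \emph{global} minimizer be computed efficiently, together with a proof of its optimality?

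Let $G$ have independent standard complex Gaussian entries, let $N_0$ be normal, and put
\[ A=N_0+sG,\qquad s=\sigma/\sqrt n . \]
The spectral norm of the noise is about $2\sigma$. Classical eigenvector perturbation theory needs this to be smaller than the least distance $\delta$ between eigenvalues of $N_0$, which is $O(n^{-1/2})$ if they lie in the unit disc. We go far beyond that regime, with a convex relaxation that takes only $A$ as input. Each of the following holds with high probability.
\begin{enumerate}
\item If $s\le c\delta/\sqrt{\log n}$, the nearest normal matrix is unique and is the minimizer of the relaxation (Theorem \ref{thm:main}). When $\delta$ is of order $n^{-1/2}$, the condition reads $\sigma\le c/\sqrt{\log n}$.
\item If $C/\sqrt{\log n}\le\sigma\le1$, the relaxation is not exact, whichever $N_0$ of norm at most one is chosen (Theorem \ref{thm:converse}). Hence the order of the noise in item 1 is optimal for this relaxation.
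\item If the eigenvalues of $N_0$ are drawn independently from a bounded density on the unit disc and $\sigma$ is small and fixed, rounding the relaxation gives a normal matrix that is certified to be optimal within a factor $1+e^{-c/\sigma^2}+o(1)$ (Theorem \ref{thm:constant}). No eigenvalue gap is assumed, and the limiting error is smaller than every power of $\sigma$ as $\sigma\to0$.
\end{enumerate}
To our knowledge, these are the first such guarantees for the nearest normal matrix problem. We do not compute the constants, so we make no claim about a specific noise level such as $1\%$.

Our certificate is the Lagrange multiplier behind the $\Delta H$-matrices of Gabriel and Ruhe, and its use is ordinary Lagrangian duality. Cifuentes, Agarwal, Parrilo and Thomas \cite{CAPT} proved that duality is exact in some neighborhood of a regular point of a variety defined by quadrics, and Gilman, Burer and Balzano \cite{GBB} gave a result of this kind for a different problem with nearly commuting data. Exactness under large random noise is known for phase synchronization \cite{BBS,ZB}, which served as a model for our statements, though not for the proofs. For nearly commuting symmetric matrices, the randomized method of He and Kressner \cite{HK} has a residual bounded by the norm of the noise times a polynomial in $n$.

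The main difficulty is to show that the eigenvalues of the optimal matrix stay apart when the noise is much larger than their gaps. We control their fluctuations by a Gaussian inequality of Maurey and Pisier, and their means by an identity that comes from the unitary invariance of the noise.

The paper is organized as follows. Section \ref{sec:convex} introduces the relaxation. Section \ref{sec:coord} constructs coordinates near a normal matrix, which Section \ref{sec:exact} uses to prove exactness. Section \ref{sec:converse} proves the converse. Section \ref{sec:algo} treats computation and noise of constant size, and Section \ref{sec:concl} lists some open questions.

\section{A convex relaxation of the nearest normal matrix problem}\label{sec:convex}

Throughout, $n\ge2$ and $\langle X,Y\rangle=\Re\tr(Y^*X)$. The spectral and nuclear norms are $\|\cdot\|$ and $\|\cdot\|_*$. When we write $X=X_1+\ii X_2$, both $X_1$ and $X_2$ are Hermitian. The letters $c,C$ denote positive constants that may change from line to line; they are absolute unless we say otherwise. If $N$ is a normal matrix nearest to $A$, then in an orthonormal eigenbasis of $N$ it is the diagonal part of $A$, so $\|N\|\le\|A\|$.

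For Hermitian $H$, the map $X\mapsto[H,X]$ is self-adjoint and has norm at most $2\|H\|$. Moreover $\langle X,[H,X]\rangle=\tr(H[X,X^*])$, which vanishes for normal $X$. The Lagrangian $\cL(X,H):=\|A-X\|_F^2+\langle X,[H,X]\rangle$ satisfies
\begin{equation}\label{eq:expand}
\cL(X+D,H)=\cL(X,H)-2\langle A-X-[H,X],D\rangle+\|D\|_F^2+\langle D,[H,D]\rangle .
\end{equation}
We define
\[ F_A(X):=\max_{\|H\|\le1/4}\cL(X,H)=\|A-X\|_F^2+\tfrac14\|[X,X^*]\|_*,\qquad \ell(A)^2:=\min_XF_A(X), \]
and
\[ \Gamma:=\{N+[H,N] : N\text{ normal},\ H=H^*,\ \|H\|\le1/4\}. \]
Proposition \ref{prop:relax} shows that $\ell\le\nu$ and that $\Gamma$ is the set on which the relaxation is exact.

\begin{proposition}\label{prop:relax}
The function $F_A(X)-\frac12\|X\|_F^2$ is convex, so $F_A$ has a unique minimizer $X_A$. Moreover:
\begin{enumerate}
\item The map $A\mapsto X_A$ is $2$-Lipschitz and is the gradient of a convex function.
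\item For every normal $M$,
\[ \tfrac12\|M-X_A\|_F^2\le\|A-M\|_F^2-\ell(A)^2\le\tfrac32\|M-X_A\|_F^2 . \]
\item If $A'=N+[H,N]$ is as in the definition of $\Gamma$, then
\[ \|A-N\|_F^2\le\ell(A)^2+2\|A-A'\|_F^2 . \]
\item The conditions $A\in\Gamma$, $\ell(A)=\nu(A)$, and ``$X_A$ is normal'' are equivalent. They imply that $X_A$ is the unique normal matrix nearest to $A$.
\end{enumerate}
\end{proposition}
\begin{proof}
For $\|H\|\le1/4$, the quadratic part of \eqref{eq:expand} lies between $\frac12\|D\|_F^2$ and $\frac32\|D\|_F^2$. This gives the convexity. The function $\|A\|_F^2-\ell(A)^2=\max_X(2\langle A,X\rangle-F_0(X))$ is convex with gradient $2X_A$. Since $2A\in\partial F_0(X_A)$, strong convexity gives $2\langle A-B,X_A-X_B\rangle\ge\|X_A-X_B\|_F^2$. This proves item 1.

By the minimax theorem there is a saddle point $(X_A,H_A)$ with $\|H_A\|\le1/4$. Thus $A=X_A+[H_A,X_A]$ and $\cL(X_A,H_A)=\ell(A)^2$, and item 2 is \eqref{eq:expand} at this point. Applying \eqref{eq:expand} at $(N,H)$ gives
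\[ F_A(N+D)\ge\|A-N\|_F^2-2\|A-A'\|_F\|D\|_F+\tfrac12\|D\|_F^2, \]
which implies item 3. If $A\in\Gamma$, then $\ell(A)=\nu(A)$ by item 3. If $\ell(A)=\nu(A)$, every nearest normal matrix equals $X_A$ by item 2. If $X_A$ is normal, then $A=X_A+[H_A,X_A]\in\Gamma$.
\end{proof}

\subsection{Gaussian tools}
The real and imaginary parts of the entries of $G$ are independent $N(0,\frac12)$ variables, and $G'$ is an independent copy of $G$. Lipschitz constants refer to the Frobenius norm. We use the following known facts.
\begin{itemize}
\item[(G1)] If $f$ is real-valued and $L$-Lipschitz, then $\PP(f(G)\ge\E f(G)+t)\le e^{-t^2/L^2}$ for $t\ge0$ \cite[Theorem 5.6]{BLM}.
\item[(G2)] If $f$ is Lipschitz with values in a finite-dimensional normed space, then $\E|f(G)-\E f(G)|\le\frac\pi2\E|Df(G)[G']|$. This is the Maurey--Pisier inequality \cite[Theorem 2.2]{Pisier}.
\item[(G3)] If $T$ is a real-linear map on $(\Cnn,\|\cdot\|_F)$ of norm at most $t$, then $\E|TG|\le t\,\E|G|$ for every norm $|\cdot|$. Indeed, $tG$ has the law of $TG+(t^2-TT^*)^{1/2}G'$, and Jensen's inequality applies.
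\item[(G4)] If all rows and columns of $(b_{ij})$ have Euclidean norm at most $b$, then $\E\|(b_{ij}G_{ij})\|\le C(b+\max|b_{ij}|\sqrt{\log n})$ \cite[Theorem 3.1]{BvH}.
\end{itemize}
In particular, $\E\|G\|\le C\sqrt n$, and $\|G\|\le C\sqrt n$ with probability at least $1-e^{-n}$.

\section{Coordinates near a normal matrix}\label{sec:coord}

This section is deterministic. Fix a diagonal matrix $\Lambda=\sum_{a=1}^d\lambda_aP_a$, where the $P_a$ are coordinate projections of ranks $m_a\ge1$ that sum to $I$, and $|\lambda_a-\lambda_b|\ge\delta>0$ for $a\ne b$. Allowing $m_a>1$ is what will later let us treat spectra without gaps.

A \emph{frame} $\xi=((z_a),(Q_a),H,R)$ consists of numbers $z_a\in\C$, orthogonal projections $Q_a$ of ranks $m_a$ that sum to $I$, and matrices $H=H^*$ and $R$ such that
\[ Q_aHQ_a=0,\qquad [R,Q_a]=0,\qquad \tr(Q_aR)=0\qquad\text{for all }a. \]
The frames form a vector bundle over the partial flag manifold $U(n)/\prod_aU(m_a)$. Its real dimension is $2d+2(n^2-\sum m_a^2)+2(\sum m_a^2-d)=2n^2$. To a frame we associate
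\[ N:=\sum_az_aQ_a,\qquad\Psi(\xi):=N+[H,N]+R,\qquad t_{ab}:=\frac{z_b-z_a}{\lambda_b-\lambda_a}-1\quad(a\ne b). \]
We measure its size by the vector
\[ \Xi:=\bigl(H,\ R/\delta,\ (Q_a-P_a)_a,\ (t_{ab})_{a\ne b}\bigr), \]
whose norm $|\Xi|$ is the largest spectral norm or modulus of a component. Let $\beta\le|\Xi|$ be the same maximum with the $t_{ab}$ left out. Finally, let $\mathcal M$ be the set of frames with $|\Xi|<1/20$. On $\mathcal M$ we have $|z_a-z_b|\ge\frac12|\lambda_a-\lambda_b|$. Note that only differences of eigenvalues are constrained: $z_a$ need not be within $\delta$ of $\lambda_a$.

\begin{lemma}\label{lem:mono}
For $\xi,\xi'\in\mathcal M$ we have $\|N-N'\|_F\le2\|\Psi(\xi)-\Psi(\xi')\|_F$. Moreover, $\Psi$ is injective on $\mathcal M$.
\end{lemma}
\begin{proof}
Put $D=N-N'$. Expanding $0=\langle N',[H,N']\rangle$ around $N$ gives $\langle[H,N],D\rangle=\frac12\langle D,[H,D]\rangle$, which is at most $\frac1{20}\|D\|_F^2$ in modulus.

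Let $\pi_{ab}=\tr(Q_aQ_b')\ge0$. Then $\sum_b\pi_{ab}=m_a$ and $\|D\|_F^2=\sum_{a,b}\pi_{ab}|z_a-z'_b|^2$. Also $m_a-\pi_{aa}=\tr(Q_a(Q_a-Q_a')^2)\le m_a/100\le\pi_{aa}$. Therefore
\[ \sum_{a\ne b}\pi_{ab}|z_a'-z_b'|^2\le2\sum_{a\ne b}\pi_{ab}|z_a-z_b'|^2+2\sum_a(m_a-\pi_{aa})|z_a-z_a'|^2\le2\|D\|_F^2 . \]
Since the blocks of $R$ are traceless, $\langle R,N\rangle=0$ and
\[ |\langle R,N'\rangle|\le\Bigl|\sum_{a\ne b}(z_b'-z_a')\tr(R^*Q_aQ_b'Q_a)\Bigr|\le\frac{2\|R\|}{\delta}\sum_{a\ne b}\pi_{ab}|z_a'-z_b'|^2\le\tfrac15\|D\|_F^2 . \]
The same bounds hold with $\xi$ and $\xi'$ exchanged. Hence $\langle\Psi(\xi)-\Psi(\xi'),D\rangle\ge\frac12\|D\|_F^2$, which proves the inequality.

If $\Psi(\xi)=\Psi(\xi')$, then $D=0$. As $\pi_{aa}>0$, we get $z_a=z_a'$, and then $Q_a=Q_a'$. The diagonal and off-diagonal blocks of $\Psi(\xi)-N$ now determine $R$ and $H$.
\end{proof}

Next we invert the differential of $\Psi$. For $\xi\in\mathcal M$ define
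\[ \cD X:=\sum_aQ_aXQ_a,\qquad\cS X:=\sum_{a\ne b}\frac{Q_aXQ_b}{z_b-z_a}, \]
so that $\cS[X,N]=X-\cD X$. Put
\begin{equation}\label{eq:kappa}
\kappa^2:=\max_a\Bigl(\frac{m_a}{\delta^2}+\sum_{b\ne a}\frac{m_b}{|\lambda_a-\lambda_b|^2}\Bigr)+\frac{\log n}{\delta^2}.
\end{equation}

\begin{lemma}\label{lem:diff}
The map $\Psi$ is a diffeomorphism of $\mathcal M$ onto an open set $\mathcal U\subset\Cnn$. Regarding $\Xi$ as a function on $\mathcal U$, we have for all $A\in\mathcal U$ and $V\in\Cnn$
\[ |D\Xi(A)[V]|\le36\|V\|_F/\delta,\qquad\E|D\Xi(A)[G']|\le C\kappa . \]
\end{lemma}
\begin{proof}
Denote by dots the derivatives along a smooth curve in $\mathcal M$, and let $V=\dot\Psi$. Lemma \ref{lem:mono} gives $\|\dot N\|_F\le2\|V\|_F$. There is a skew-Hermitian $\Omega$ with $\cD\Omega=0$ and $\dot Q_a=[\Omega,Q_a]$ for all $a$. From $\dot N=[\Omega,N]+\sum\dot z_aQ_a$ we obtain
\begin{equation}\label{eq:d1}
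\Omega=\cS\dot N,\qquad\textstyle\sum_a\dot z_aQ_a=\cD\dot N .
\end{equation}
In particular $\|\Omega\|_F\le4\|V\|_F/\delta$. Differentiating the constraints on $R$ and $H$ shows that $\dot R-[\Omega,R]$ commutes with every $Q_a$ and that $\cD\dot H=\cD[\Omega,H]$. Set
\[ W:=V-\dot N-[H,\dot N]-[\Omega,R]=[\dot H,N]+(\dot R-[\Omega,R]). \]
The second expression gives
\begin{equation}\label{eq:d2}
\dot H=\cS W+\cD[\Omega,H],\qquad\dot R=\cD W+[\Omega,R],
\end{equation}
and the first gives
\begin{equation}\label{eq:W}
\|\dot N+W-V\|_F\le12\beta\|V\|_F,\qquad\|W\|_F\le4\|V\|_F .
\end{equation}
If $V=0$, all these derivatives vanish. So the differential of $\Psi$ is injective, and the first claim follows from the dimension count and Lemma \ref{lem:mono}.

Consider the norm $|X|_\xi:=\|\cS X\|+\|\cD X\|/\delta\le3\|X\|_F/\delta$. By \eqref{eq:d1} and \eqref{eq:d2},
\[ |\dot\Xi|\le2|\dot N|_\xi+2|W|_\xi\le36\|V\|_F/\delta . \]
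The matrices $\dot N$ and $W$ are real-linear functions of $V$, with norms at most $2$ and $4$. Hence (G3) gives $\E|D\Xi(A)[G']|\le12\,\E|G'|_\xi$. In an orthonormal basis adapted to the $Q_a$, the bound (G4) applies to both $\cS G'$ and $\cD G'$, and yields $\E|G'|_\xi\le C\kappa$.
\end{proof}

Lemma \ref{lem:ward} is the key to keeping the eigenvalues apart. It expresses $t_{ab}$, up to small errors, as the derivative of a bounded function along a rotation of the perturbation $A-\Lambda$.

\begin{lemma}\label{lem:ward}
Let $a\ne b$. Choose coordinate vectors $e_i=P_ae_i$ and $e_j=P_be_j$, and put $J=e_ie_j^T-e_je_i^T$. There is a smooth function $y:\mathcal U\to\C$ with bounded derivative such that $|y|\le2$ and
\[ \bigl|Dy(A)\bigl[[J,A-\Lambda]\bigr]-t_{ab}\bigr|\le C(\beta+|t_{ab}|^2)\qquad\text{for all }A\in\mathcal U. \]
\end{lemma}
\begin{proof}
Write $\mu=\lambda_b-\lambda_a$ and $\zeta=z_b-z_a$. Define
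\[ w_k=\min\{1,|\lambda_k-\lambda_a|/|\mu|\},\qquad M=\sum_{k=1}^dw_kQ_k,\qquad Y=M+[H,M],\qquad y=Y_{ij}. \]
Then $w_a=0$, $w_b=1$ and $\|Y\|\le2$. The map $\cT X:=[\cS X,M]$ multiplies the block $Q_kXQ_l$, $k\neq l$, by $(w_l-w_k)/(z_l-z_k)$. Thus $\|\cT X\|_F\le2\|X\|_F/|\mu|$. By \eqref{eq:d1} and \eqref{eq:d2}, the derivative of $Y$ in a direction $V$ is $\dot Y=\cT(\dot N+W)+[H,\cT\dot N]$. It is bounded, and \eqref{eq:W} gives
\[ \|\dot Y-\cT V\|_F\le C\beta\|V\|_F/|\mu| . \]

Take $V=[J,\Lambda]=\mu(e_ie_j^T+e_je_i^T)$. The matrix $V'=\mu(Q_ae_ie_j^TQ_b+Q_be_je_i^TQ_a)$ satisfies $\|V-V'\|_F\le4\beta|\mu|$ and $\cT V'=V'/\zeta$. Therefore
\[ \bigl|Dy(A)\bigl[[J,\Lambda]\bigr]-\mu/\zeta\bigr|\le C\beta . \]

On the other hand, conjugating a frame in $\mathcal M$ by $e^{\theta J}$ gives a frame in $\mathcal M$ for small $\theta$. Hence $Dy(A)[[J,A]]=[J,Y]_{ij}=Y_{jj}-Y_{ii}$. This is within $C\beta$ of $1$, because $\|Me_i\|\le\beta$, $\|Me_j-e_j\|\le\beta$ and $\|[H,M]\|\le2\beta$. Subtracting the two estimates and using $1-\mu/\zeta=t_{ab}/(1+t_{ab})$ completes the proof.
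\end{proof}

\section{Exactness under Gaussian noise}\label{sec:exact}

We first show that the noise is unlikely to leave the coordinate patch $\mathcal U$. The proof is a continuity argument in the noise level.

\begin{proposition}\label{prop:patch}
In the setting of Section \ref{sec:coord}, if $s\kappa\le c$, then $\Lambda+sG\in\mathcal U$ with probability at least $1-n^{-10}$.
\end{proposition}
\begin{proof}
Let $\eps\in(0,1/20)$ be a small absolute constant, to be fixed at the end; the constants $C$ below do not depend on it. Assume $s\kappa\le\eps^2$. Set $\Phi=\min\{|\Xi|,\eps\}$ on $\mathcal U$ and $\Phi=\eps$ elsewhere. The frames with $|\Xi|\le\eps$ and with $\tr N=\tr\Psi(\xi)$ in a given closed disc form a compact set. So $\Psi(\{|\Xi|\le\eps\})$ is closed in $\Cnn$, and by Lemma \ref{lem:diff} the function $\Phi$ is $(36/\delta)$-Lipschitz on all of $\Cnn$. We use the cutoff
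\[ \chi:=\min\{1,\,2-2\Phi/\eps\}, \]
and extend products such as $\chi\Xi$ by zero outside $\mathcal U$. All functions are evaluated at $A=\Lambda+sG$. We claim that
\begin{equation}\label{eq:boot}
\E\Phi\le\eps/4\quad\Longrightarrow\quad\E\Phi\le\eps/8 .
\end{equation}
Suppose that $\E\Phi\le\eps/4$. Since $\kappa^2\delta^2\ge1+\log n$, (G1) gives, for small $\eps$,
\begin{equation}\label{eq:p}
p:=\PP(\Phi\ge\eps/2)\le\exp\Bigl(-\frac{\eps^2\delta^2}{144^2s^2}\Bigr)\le\exp\Bigl(-\frac{1+\log n}{144^2\eps^2}\Bigr)\le\eps^2n^{-10}.
\end{equation}

\emph{Fluctuations.} Almost everywhere, $|D(\chi\Xi)[V]|\le\chi|D\Xi[V]|+\eps|D\chi[V]|$, and $\eps\chi$ is $(72/\delta)$-Lipschitz. By (G2) and Lemma \ref{lem:diff},
\begin{equation}\label{eq:fluct}
\E|\chi\Xi-\E(\chi\Xi)|\le Cs(\kappa+1/\delta)\le C\eps^2 .
\end{equation}

\emph{Means of the matrix components.} Conjugation by a unitary matrix that commutes with every $P_a$ preserves both $|\Xi|$ and the law of $A$. Hence $\E(\chi H)$, $\E(\chi R)$ and $\E(\chi Q_a)$ are linear combinations of $P_1,\dots,P_d$. Transposition also preserves the law of $A$, and the frame of $A^T$ is $((z_a),(Q_a^T),-H^T,R^T)$. Thus the diagonal matrix $\E(\chi H)$ is skew-symmetric, so it is zero.

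For every coordinate vector $e_i$ we have $|(Q_a-P_a)_{ii}|=\|(Q_a-P_a)e_i\|^2$. Hence $\|\E(\chi(Q_a-P_a))\|\le\eps^2$. Finally, $R$ commutes with $Q_a$ and $\tr(Q_aR)=0$, so
\[ \tr(P_aR)=\tr\bigl((I-Q_a)P_a(I-Q_a)R\bigr)-\tr\bigl(Q_a(I-P_a)Q_aR\bigr). \]
The two matrices multiplying $R$ are positive semidefinite with trace $m_a-\tr(P_aQ_a)\le m_a\beta^2$. Therefore $\|\E(\chi R)\|/\delta\le2\eps^3$. With \eqref{eq:fluct}, these bounds give
\begin{equation}\label{eq:beta}
\E(\chi\beta)\le C\eps^2 .
\end{equation}

\emph{Means of the eigenvalue differences.} Take $J$ and $y$ from Lemma \ref{lem:ward}. The function $\chi y$ is Lipschitz, and its expectation at $\Lambda+se^{\theta J}Ge^{-\theta J}$ does not depend on $\theta$. Differentiating at $\theta=0$ by dominated convergence, we obtain
\[ \E\bigl(\chi\,Dy\bigl[[J,sG]\bigr]\bigr)=-\E\bigl(y\,D\chi\bigl[[J,sG]\bigr]\bigr). \]
Now $D\chi=0$ where $\Phi<\eps/2$, and $\E\|[J,G]\|_F^2\le Cn$. By the Cauchy--Schwarz inequality and \eqref{eq:p}, the right-hand side is at most $Cs\sqrt{np}/(\eps\delta)\le C\eps^2$ in modulus. Lemma \ref{lem:ward} and \eqref{eq:beta} then give $|\E(\chi t_{ab})|\le C\eps^2$ for all $a\ne b$.

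We have shown that $|\E(\chi\Xi)|\le C\eps^2$. By \eqref{eq:fluct}, $\E\Phi\le\E|\chi\Xi|+\eps p\le C\eps^2$, which proves \eqref{eq:boot} for small $\eps$. The number $\E\Phi$ depends continuously on $s$ and is zero at $s=0$. By \eqref{eq:boot} it never exceeds $\eps/8$ for $s\le\eps^2/\kappa$. So \eqref{eq:p} holds on this whole range, and $\Phi<\eps/2$ implies $A\in\mathcal U$.
\end{proof}

We can now prove our main result. For a normal $N_0$ with eigenvalues $\lambda_1,\dots,\lambda_n$, now listed with multiplicity, and for $\eta>0$, define
\[ \kappa(\eta)^2:=\max_i\sum_{j=1}^n\frac1{|\lambda_i-\lambda_j|^2+\eta^2}+\frac{\log n}{\eta^2}. \]

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that the following hold for every normal $N_0\in\Cnn$ and $A=N_0+sG$.
\begin{enumerate}
\item Suppose that $|\lambda_i-\lambda_j|\ge\delta>0$ for all $i\ne j$, and that $s\le c\delta/\sqrt{\log n}$. Then, with probability at least $1-n^{-10}$, we have $A\in\Gamma$. In that case $X_A$ is the unique normal matrix nearest to $A$, and $\nu(A)=\ell(A)$.
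\item Suppose that $s\kappa(\eta)\le c$. Then, with probability at least $1-n^{-10}$, there is $A'\in\Gamma$ with $\|A-A'\|\le\eta$. In that case $0\le\nu(A)^2-\ell(A)^2\le2n\eta^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
By unitary invariance we may take $N_0$ diagonal. For item 1, let $\Lambda=N_0$. Comparing areas shows that the $k$th nearest neighbor of an eigenvalue is at distance at least $\delta(\sqrt{k+1}-1)/2$. So the quantity \eqref{eq:kappa} satisfies $\kappa^2\le C\delta^{-2}\log n$, and Proposition \ref{prop:patch} applies. Since every $m_a$ equals $1$, every frame has $R=0$. Hence $\mathcal U\subset\Gamma$.

For item 2, obtain $\Lambda$ by rounding each $\lambda_i$ to a nearest point $\lambda_i'$ of $\eta(\mathbb Z+\ii\mathbb Z)$, and let $\delta=\eta$. Then $|\lambda_i-\lambda_j|^2+\eta^2\le7\max\{|\lambda_i'-\lambda_j'|,\eta\}^2$, so $\kappa^2\le7\kappa(\eta)^2$. By Proposition \ref{prop:patch}, with the stated probability $\Lambda+sG=A'+R$, where $A'\in\Gamma$ and $\|R\|\le\eta/20$. Thus $\|A-A'\|\le\eta/\sqrt2+\eta/20\le\eta$. The remaining assertions follow from Proposition \ref{prop:relax}.
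\end{proof}

\section{The noise threshold is sharp}\label{sec:converse}

If the eigenvalues of $N_0$ lie on a square grid of spacing $n^{-1/2}$ in the unit disc, Theorem \ref{thm:main} gives exactness for $\sigma\le c/\sqrt{\log n}$. Theorem \ref{thm:converse} shows that no matrix of norm at most one, normal or not, tolerates noise of larger order.

\begin{theorem}\label{thm:converse}
There are absolute constants $c,C>0$ such that, if $\|A_0\|\le1$ and $C/\sqrt{\log n}\le\sigma\le1$, then $A=A_0+\sigma G/\sqrt n$ satisfies $\PP(A\in\Gamma)\le n^{-c}$.
\end{theorem}

The idea is that the entries of the multiplier $H$ cannot be too concentrated, and their variances add up to more than $\|H\|\le1/4$ allows. We keep the notation $s=\sigma/\sqrt n$.

\subsection{The law of the multiplier}
Let $\mathcal N$ be the manifold of normal matrices with distinct eigenvalues. Fix $N\in\mathcal N$, with eigenvalues $z_1,\dots,z_n$, and write matrices in an orthonormal eigenbasis of $N$. The tangent space at $N$ is the orthogonal sum of the diagonal matrices and the real planes
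\[ \mathcal E_{ij}=\{(z_i-z_j)B : B=B^*\text{ is supported on the positions }(i,j),(j,i)\},\qquad i<j . \]
Its orthogonal complement consists of the matrices $[H,N]$ with $H$ Hermitian and of zero diagonal. Let $\Pi$ be the orthogonal projection onto the tangent space, and let $T_H$ be the self-adjoint operator $X\mapsto\Pi[H,X]$ on that space. Tangent vectors satisfy $|X_{ij}|=|X_{ji}|$, so $T_\Delta=0$ for real diagonal $\Delta$. Consequently
\[ \|T_H\|\le2q(H),\qquad\text{where }q(H):=\min\{\|H+\Delta\| : \Delta\text{ real diagonal}\}. \]

Consider the map $(N,H)\mapsto A=N+[H,N]$ on the pairs for which $H$ has zero diagonal and $q(H)<1/2$. It is injective, because by \eqref{eq:expand} $N$ is the unique normal matrix nearest to $A$. Its derivative satisfies $\Pi\dot A=(I+T_H)\dot N$. So it is a diffeomorphism onto its image, and its Jacobian with respect to the volume of the normal bundle is $\det(I+T_H)$. On this image, the law of $A=A_0+sG$ therefore has a density $p_N(H)=c_Ne^{-U(H)}$ in the variables $(N,H)$, of total mass at most one, where
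\begin{equation}\label{eq:U}
U(H)=s^{-2}\|N+[H,N]-A_0\|_F^2-\log\det(I+T_H).
\end{equation}

Up to a null set, $\Gamma$ is the image of $\{q<1/4\}$. Indeed, $\{q=1/4\}$ is null. The matrices $N+[H,N]$ for which $N$ has $d<n$ distinct eigenvalues, of multiplicities $m_a$, depend on $2d+2(n^2-\sum m_a^2)<2n^2$ parameters, as in the dimension count of \cite[Section 3]{NZ}. It follows that, for almost every $A\in\Gamma$, the derivative of $A\mapsto X_A$ is
\begin{equation}\label{eq:DX}
DX_A=(I+T_H)^{-1}\Pi\succeq\tfrac23\Pi .
\end{equation}

For distinct points $z_1,\dots,z_n$ and $r>0$, put $d_{ij}=|z_i-z_j|$ and
\[ n_i(r):=\#\{j\ne i : d_{ij}\le r\},\quad S_i(r):=\frac1{s^2}+\sum_{k\ne i}\frac1{\max\{r,d_{ik}\}^2},\quad Z:=\sum_{i\ne j}\frac1{d_{ij}^2S_i(d_{ij})}. \]
For $A\in\Gamma$, these quantities refer to the eigenvalues of $X_A$. Lemma \ref{lem:CR}, a form of the Cram\'er--Rao inequality, says that exactness is unlikely when $Z$ is large.

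\begin{lemma}\label{lem:CR}
There is an absolute $C_0$ such that $\PP(A\in\Gamma,\ Z\ge4C_0n)\le C/n$.
\end{lemma}
\begin{proof}
Fix $N$ and $i\ne j$. Let primes denote derivatives in $x=\Re H_{ij}$, that is, in the direction $K=e_ie_j^T+e_je_i^T$. Where $q\le1/3$, formula \eqref{eq:U} gives
\[ U''=4d_{ij}^2/s^2+\tr\bigl(((I+T_H)^{-1}T_K)^2\bigr)\le4d_{ij}^2/s^2+9\tr(T_K^2). \]
The operator $T_K$ preserves the six-dimensional space of tangent vectors supported on $\{i,j\}^2$, which contributes at most $24$ to $\tr(T_K^2)$. For $k\ne i,j$ it exchanges $\mathcal E_{ik}$ and $\mathcal E_{jk}$, and it vanishes on the remaining summands. If $B$ is Hermitian and supported on $(i,k),(k,i)$, then $[K,B]$ is skew-Hermitian, supported on $(j,k),(k,j)$, and has the same Frobenius norm. So on $\mathcal E_{ik}$, and likewise on $\mathcal E_{jk}$, the operator $T_K$ scales lengths by $\sin\theta_k$, where $\theta_k$ is the angle at $z_k$ of the triangle $z_iz_jz_k$. The law of sines gives $\sin\theta_k\le\min\{1,d_{ij}/d_{ik}\}$. Since $d_{ij}^2S_i(d_{ij})\ge1$, we conclude that
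\[ \max\{1,U''\}\le b:=C_0d_{ij}^2S_i(d_{ij}) \]
for an absolute $C_0$.

Let $\chi=\min\{1,\max\{0,4-12q\}\}$, $p=p_N$ and $\psi=\chi\sqrt p$, and integrate over $H$. Integration by parts gives $\int2\chi\chi'U'p=\int\chi^2(U'^2-U'')p$. Hence
\[ \int\psi'^2=\int\bigl(\chi'^2+\tfrac12\chi^2U''-\tfrac14\chi^2U'^2\bigr)p\le\int\chi'^2p+\frac b2\int\psi^2 . \]
Also $\int\psi^2=-2\int x\psi\psi'\le b\int x^2\psi^2+b^{-1}\int\psi'^2$. Combining these and using $b\ge1$,
\[ \frac1{2b}\int\psi^2\le\int x^2\psi^2+\int\chi'^2p . \]
Now sum over $i\ne j$. On the support of $\chi$ we have $\|H\|_F^2\le nq(H)^2\le n$, and $\chi$ is $12$-Lipschitz. Thus $(Z/(2C_0)-n)\int\chi^2p\le C\int_{q<1/2}p$. It remains to integrate over those $N$ with $Z\ge4C_0n$, noting that $\chi=1$ on $\{q\le1/4\}$.
\end{proof}

\subsection{The eigenvalues of the minimizer}
To bound $Z$ from below, we first rule out tight clusters of eigenvalues.

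\begin{lemma}\label{lem:cluster}
For every $r>0$ we have $\E\bigl(\mathbf 1_{A\in\Gamma}\sum_in_i(r)^2\bigr)\le Cn^3r/\sigma$.
\end{lemma}
\begin{proof}
Let $g(x)=\sqrt{x^2+r^2}$ and, for $X=X_1+\ii X_2$, let
\[ \phi(X)=\sum_{l=1}^2\tr g(X_l\otimes I-I\otimes X_l). \]
At a real diagonal matrix with entries $b_\alpha$, the Hessian of $\tr g$ in a Hermitian direction $B$ is $\sum_{\alpha,\gamma}\frac{g'(b_\alpha)-g'(b_\gamma)}{b_\alpha-b_\gamma}|B_{\alpha\gamma}|^2$, with $g''$ in place of the quotient when $b_\alpha=b_\gamma$ \cite[Theorem V.3.3]{Bhatia}. So $\phi$ is smooth and convex, with Lipschitz gradient.

Suppose that $X\in\mathcal N$, $d_{ij}\le r$ and $V\in\mathcal E_{ij}$. In the formula for $\nabla^2\phi(X)[V,V]$, keep only the terms $\{\alpha,\gamma\}=\{(i,k),(j,k)\}$ with $d_{ik}\le r$. Since $g''\ge1/(12r)$ on $[-2r,2r]$, these give at least $n_i(r)\|V\|_F^2/(12r)$. Summing over the planes $\mathcal E_{ij}$, we get $\tr(\Pi\nabla^2\phi(X))\ge\sum_in_i(r)^2/(12r)$.

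The vector field $u(A)=\nabla\phi(X_A)$ is Lipschitz. Its divergence $\tr(\nabla^2\phi(X_A)\,DX_A)$ is nonnegative almost everywhere, by item 1 of Proposition \ref{prop:relax}. By \eqref{eq:DX} it is at least $\sum_in_i(r)^2/(18r)$ almost everywhere on $\Gamma$. On the other hand, $|g'|\le1$ implies $|\langle u,G\rangle|\le4n^2\|G\|$. Gaussian integration by parts gives $\E\dv u=2s^{-1}\E\langle u,G\rangle\le Cn^3/\sigma$.
\end{proof}

Fix an absolute $R_0$ such that $\|A\|\le R_0$ with probability at least $1-e^{-n}$ whenever $\|A_0\|\le1$ and $\sigma\le1$. The last ingredient is a statement about points in the plane.

\begin{lemma}\label{lem:plane}
There is an absolute $K>1$ with the following property. Let $M\ge1$ be an integer, and let $\sigma\le1$ satisfy $\sigma^2\log n\ge4K^{2M}$. Put $L_t=\frac14K^{t-2M}\log n$ and $r_t=e^{-L_t}$ for $0\le t\le2M$. If distinct points with $|z_i|\le R_0$ satisfy
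\begin{equation}\label{eq:spread}
\textstyle\sum_in_i(r_t)^2\le n^3r_t^{1/2}\qquad(0\le t\le2M),
\end{equation}
then $Z\ge3Mn/16$.
\end{lemma}
\begin{proof}
Note that $L_t\ge\sigma^{-2}\ge1$ and $r_t\ge n^{-1/4}$. For $r\le1$, tile the plane by squares of diameter $r$. Within each square, the numbers $1/(n_i(r)+1)$ sum to at most one. So if $f>0$ varies by a factor at most $4$ on each square, then
\begin{equation}\label{eq:cells}
\sum_i\frac{r^2f(z_i)}{n_i(r)+1}\le C\int_{|z|\le R_0+1}f ,
\end{equation}
the integral being with respect to area.

Fix an odd $t<2M$. By \eqref{eq:cells} with $f=1$ and Markov's inequality, all but $n/8$ indices satisfy $n_i(r_t)+1\ge cnr_t^2\ge c\sqrt n$. By \eqref{eq:spread}, all but $n/8$ indices satisfy $n_i(r_{t+1})\le3nr_t^{K/4}$. For large $K$, these two bounds imply
\begin{equation}\label{eq:drop}
n_i(r_t)\ge1,\qquad n_i(r_{t+1})\le\tfrac12n_i(r_t).
\end{equation}

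Next, apply \eqref{eq:cells} with $f=s^{-2}$ and with each $f(z)=\max\{r_{t-1},|z-z_k|\}^{-2}$. For $r\le r_{t-1}$ this gives
\[ \sum_i\frac{r^2S_i(r_{t-1})}{n_i(r)+1}\le C\bigl(s^{-2}+nL_{t-1}\bigr)\le CnL_{t-1}. \]
Integrate over $[r_t,r_{t-1}]$ against $dr/r$, which has mass $(K-1)L_{t-1}$. By the Markov and Cauchy--Schwarz inequalities, all but $n/8$ indices satisfy
\[ \int_{r_t}^{r_{t-1}}\frac{n_i(r)+1}{r^3}\,dr\ge c(K-1)S_i(r_{t-1})\ge4S_i(r_{t-1}), \]
again for large $K$. Since $-S_i'(r)=2n_i(r)/r^3$ almost everywhere, at least $n/2$ indices satisfy both \eqref{eq:drop} and $S_i(r_t)\ge4S_i(r_{t-1})$.

For such an $i$, we use that $S_i(r)$ is nonincreasing and $r^2S_i(r)$ is nondecreasing:
\begin{align*}
\sum_{j:\ r_{t+1}<d_{ij}\le r_{t-1}}\frac1{d_{ij}^2S_i(d_{ij})}
&\ge\frac1{S_i(r_t)}\Bigl(\frac{n_i(r_t)}{2r_t^2}+\sum_{j:\ r_t<d_{ij}\le r_{t-1}}\frac1{d_{ij}^2}\Bigr)\\
&\ge\frac{S_i(r_t)-S_i(r_{t-1})}{2S_i(r_t)}\ge\frac38 .
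\end{align*}
The $M$ odd values of $t$ give disjoint ranges of distances, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
Choose $M$ with $3M/16\ge4C_0$, and take the constant $C$ of the theorem so large that Lemma \ref{lem:plane} applies. Suppose that $A\in\Gamma$. Then $\|X_A\|\le\|A\|$. Hence, outside a null set, either $\|A\|>R_0$, or \eqref{eq:spread} fails, or $Z\ge4C_0n$. By Lemmas \ref{lem:CR} and \ref{lem:cluster} and Markov's inequality,
\[ \PP(A\in\Gamma)\le e^{-n}+C(2M+1)r_0^{1/2}/\sigma+C/n . \]
Here $r_0$ is a fixed negative power of $n$ and $1/\sigma\le\sqrt{\log n}$. The hypothesis forces $n$ to be large, so the right-hand side is at most $n^{-c}$.
\end{proof}

\section{Algorithmic aspects}\label{sec:algo}

\subsection{Solving the relaxation}
A subgradient of $F_A$ at $X$ is $2(X-A)+2[H,X]$, where $H=\frac14\operatorname{sign}([X,X^*])$. It costs one Hermitian eigendecomposition. The ball $\|X\|_F\le2\|A\|_F$ contains $X_A$, and on it these subgradients have norm at most $8\|A\|_F$. By standard results \cite{Bubeck}, the ellipsoid method minimizes $F_A$ to accuracy $\tau\|A\|_F^2$ in time polynomial in $n$ and $\log(1/\tau)$. The projected subgradient method with averaging needs $O(1/\tau)$ steps, independently of $n$. By strong convexity, either output is within $\sqrt{2\tau}\|A\|_F$ of $X_A$.

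\begin{remark}
The output of a local method, such as those of \cite{Bierly,NZ,Ruhe}, can be tested in $O(n^3)$ operations. Let $Q$ be a stationary point such that $B=Q^*AQ$ has distinct diagonal entries. The matrix $H$ with zero diagonal and $H_{ij}=B_{ij}/(B_{jj}-B_{ii})$ is then Hermitian. If $\|H\|<1/2$, then \eqref{eq:expand} proves that $Q$ is globally optimal. On the event constructed for item 1 of Theorem \ref{thm:main}, the global minimizer passes this test with $\|H\|<1/20$. So in that regime the test accepts exactly the global minimizers. We do not claim that a local method finds them.
\end{remark}

\subsection{Rounding}
When $X_A$ is not normal, we round it by a block construction from the theory of almost commuting matrices \cite{Glebsky}. The form below and its analysis are essentially those of Bansil and Kachkovskiy \cite{BK}.

Write $X=X_1+\ii X_2$ in an orthonormal eigenbasis of $X_1$, with eigenvalues $x_1\le\dots\le x_n$. Given a partition of $\{1,\dots,n\}$ into intervals, replace the $x_i$ in each interval by their mean and delete the off-diagonal blocks of $X_2$. The result is normal. It is an orthogonal projection of $X$, and its squared norm is a sum over the intervals. So dynamic programming finds the partition with the least error in $O(n^3)$ operations. Call the resulting matrix $\widehat N(X)$.

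\begin{lemma}\label{lem:round}
If $N$ is normal and $\|X-N\|_F\le\gamma\sqrt n$ with $0<\gamma\le2$, then $\|X-\widehat N(X)\|_F^2\le C(1+\|N\|^2)n\gamma^{2/3}$.
\end{lemma}
\begin{proof}
Write $N=N_1+\ii N_2$. Then $\|[X_1,N_2]\|_F=\|[X_1-N_1,N_2]\|_F\le2\|N\|\gamma\sqrt n$. Partition the $x_i$ by a uniformly shifted grid of spacing $w=\gamma^{1/3}$. It separates $x_i$ from $x_j$ with probability at most $|x_i-x_j|/w$. So the off-diagonal blocks of $N_2$ have expected squared norm at most
\[ \frac1w\sum_{i,j}|x_i-x_j||(N_2)_{ij}|^2\le\frac1w\|[X_1,N_2]\|_F\|N_2\|_F\le2\|N\|^2n\gamma^{2/3}. \]
It remains to note that $\|X_2-N_2\|_F\le\gamma\sqrt n$ and that each $x_i$ moves by at most $w$.
\end{proof}

\subsection{Noise of constant size}
For fixed $\sigma$ and large $n$, exactness fails by Theorem \ref{thm:converse}. Theorem \ref{thm:constant} shows that, for random spectra, very little is lost. Since $\ell(A)\le\nu(A)$ is computed by the algorithm, the quality of the output can be checked on each instance.

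\begin{theorem}\label{thm:constant}
Let $N_0$ be a random normal matrix, independent of $G$, whose eigenvalues are independent samples from a density that is supported in the unit disc and bounded by $\rho$. There are $c,C>0$, depending only on $\rho$, such that for $0<\sigma\le c$ the matrix $A=N_0+\sigma G/\sqrt n$ satisfies, with probability at least $1-Cn^{-10}$,
\[ \frac{\nu(A)}{\ell(A)}\le1+e^{-c/\sigma^2}+C\frac{\log n}n,\qquad
\frac{\|A-\widehat N(X_A)\|_F}{\ell(A)}\le1+e^{-c/\sigma^2}+C\Bigl(\frac{\log n}{\sigma^4n}\Bigr)^{1/3}. \]
\end{theorem}
\begin{proof}
In this proof constants may depend on $\rho$, and we may assume that $n$ is large. Put $\eta^2=e^{-c_1/\sigma^2}+C_1\sigma^2(\log n)/n$. Given $\lambda_i$, the variables $\eta^2/(|\lambda_i-\lambda_j|^2+\eta^2)$, $j\ne i$, are independent, lie in $[0,1]$, and have mean at most $\pi\rho\eta^2\log(1+4/\eta^2)$. As $e^x\le1+2x$ on $[0,1]$, their sum exceeds twice its mean by $11\log n$ with probability at most $n^{-11}$. Hence, with probability at least $1-n^{-10}$,
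\[ s^2\kappa(\eta)^2\le2\pi\rho(c_1+\sigma^2\log5)+13/C_1 . \]
For small $c_1$ and $\sigma$ and large $C_1$, item 2 of Theorem \ref{thm:main} applies, and $\eta\le1$. We may also assume that $\|sG\|\le C\sigma\le1$. Then $A$ is within $\eta$ of some $A'=N+[H,N]\in\Gamma$, and $\|N\|\le\|A'\|\le3$. Proposition \ref{prop:relax} gives $\|N-X_A\|_F\le2\eta\sqrt n$. By that proposition and Lemma \ref{lem:round},
\begin{equation}\label{eq:additive}
\nu(A)^2\le\ell(A)^2+2n\eta^2,\qquad\|A-\widehat N(X_A)\|_F^2\le\ell(A)^2+Cn\eta^{2/3}.
\end{equation}

We next show that $\nu(A)^2\ge c\sigma^2n$. Write $A=A_1+\ii A_2$, and let $M=M_1+\ii M_2$ be a nearest normal matrix. From $[A_1,A_2]=[A_1-M_1,A_2]+[M_1,A_2-M_2]$ we get $\|[A_1,A_2]\|_F\le4\|A\|\nu(A)$. Let $A_1^\circ$ be the traceless part of $A_1$. The variance of $\Re\lambda_1$ is bounded below in terms of $\rho$. So for small $\sigma$, Hoeffding's inequality and the bound on $\|G\|$ give $\|A_1^\circ\|_F^2\ge cn$ and $\|A_1\|\le2$, outside an event of probability $Ce^{-cn}$.

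Condition on $N_0$ and on such an $A_1$, with eigenvalues $x_i$. The skew-Hermitian part of $G$ is independent of both, so
\[ \E\|[A_1,A_2]\|_F^2\ge\frac{s^2}2\sum_{i,j}(x_i-x_j)^2=\sigma^2\|A_1^\circ\|_F^2\ge c\sigma^2n . \]
Moreover, $\|[A_1,A_2]\|_F$ is a $4s$-Lipschitz function of that part. By (G1) it is at least $c\sigma\sqrt n$ outside an event of probability $Ce^{-cn}$, as required.

Since $\eta^2/\sigma^2$ is small, \eqref{eq:additive} now gives $\ell(A)^2\ge c\sigma^2n$. Divide \eqref{eq:additive} by $\ell(A)^2$. For small $\sigma$, the factor $C\sigma^{-2}$ in front of each exponential is absorbed by decreasing $c$, and the theorem follows.
\end{proof}

\section{Conclusions}\label{sec:concl}

For Gaussian perturbations of a normal matrix with separated eigenvalues, a convex relaxation computes and certifies the nearest normal matrix at noise levels far above the eigenvalue gap. For evenly spread spectra in the unit disc, its threshold has order $\sigma=1/\sqrt{\log n}$. For random spectra of bounded density and small fixed $\sigma$, its limiting relative error is at most $e^{-c/\sigma^2}$.

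Several questions remain. Theorem \ref{thm:converse} concerns our relaxation and does not exclude other exact algorithms beyond the threshold. We have not proved a lower bound matching $e^{-c/\sigma^2}$. We have also not treated non-Gaussian noise, or the nearest real normal matrix.

\begin{thebibliography}{99}

\bibitem{BBS} A. S. Bandeira, N. Boumal and A. Singer, \emph{Tightness of the maximum likelihood semidefinite relaxation for angular synchronization}, Math. Program. 163:145--167, 2017.

\bibitem{BvH} A. S. Bandeira and R. van Handel, \emph{Sharp nonasymptotic bounds on the norm of random matrices with independent entries}, Ann. Probab. 44(4):2479--2506, 2016.

\bibitem{BK} M. Bansil and I. Kachkovskiy, \emph{On almost commuting matrices with respect to the normalized Hilbert--Schmidt norm}, arXiv:2608.31000, 2026.

\bibitem{Bhatia} R. Bhatia, \emph{Matrix Analysis}, Springer, 1997.

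\bibitem{Bierly} K. Bierly, \emph{The normal Procrustes problem: A Riemannian optimization approach}, arXiv:2608.19513, 2026.

\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.

\bibitem{Bubeck} S. Bubeck, \emph{Convex optimization: Algorithms and complexity}, Found. Trends Mach. Learn. 8(3--4):231--357, 2015.

\bibitem{Causey} R. L. Causey, \emph{On Closest Normal Matrices}, Ph.D. thesis, Stanford University, 1964.

\bibitem{CAPT} D. Cifuentes, S. Agarwal, P. A. Parrilo and R. R. Thomas, \emph{On the local stability of semidefinite relaxations}, Math. Program. 193:629--663, 2022.

\bibitem{Gabriel79} R. Gabriel, \emph{Matrizen mit maximaler Diagonale bei unit\"arer Similarit\"at}, J. Reine Angew. Math. 307/308:31--52, 1979.

\bibitem{Gabriel} R. Gabriel, \emph{The normal $\Delta H$-matrices with connection to some Jacobi-like methods}, Linear Algebra Appl. 91:181--194, 1987.

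\bibitem{GBB} K. Gilman, S. Burer and L. Balzano, \emph{A semidefinite relaxation for sums of heterogeneous quadratic forms on the Stiefel manifold}, arXiv:2205.13653, 2022.

\bibitem{Glebsky} L. Glebsky, \emph{Almost commuting matrices with respect to normalized Hilbert--Schmidt norm}, arXiv:1002.3082, 2010.

\bibitem{GS} N. Guglielmi and C. Scalone, \emph{Computing the closest real normal matrix and normal completion}, Adv. Comput. Math. 45:2867--2891, 2019.

\bibitem{HK} H. He and D. Kressner, \emph{Randomized joint diagonalization of symmetric matrices}, arXiv:2212.07248, 2022.

\bibitem{Higham} N. J. Higham, \emph{Matrix nearness problems and applications}, in Applications of Matrix Theory, Oxford University Press, 1--27, 1989.

\bibitem{NP} V. Noferini and F. Poloni, \emph{Matrix nearness problems revisited}, arXiv:2610.40313, 2026.

\bibitem{NZ} V. Noferini and M. Zhukov, \emph{Closest normal matrix found again! Using Riemannian optimization}, arXiv:2608.28545, 2026.

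\bibitem{Pisier} G. Pisier, \emph{Probabilistic methods in the geometry of Banach spaces}, in Probability and Analysis, Lecture Notes in Math. 1206, Springer, 167--241, 1986.

\bibitem{Ruhe} A. Ruhe, \emph{Closest normal matrix finally found!}, BIT 27:585--598, 1987.

\bibitem{ZB} Y. Zhong and N. Boumal, \emph{Near-optimal bounds for phase synchronization}, SIAM J. Optim. 28(2):989--1016, 2018.

\end{thebibliography}
\end{document}
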